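\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\spt}{spt}
\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[$L^{p,q}$ estimates on the transport density via arclength]
{$L^{p,q}$ estimates on the transport density via arclength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Dweik's theorem that the Monge--Kantorovich transport density $\sigma$ between two densities $f^\pm\in L^{p,q}(\Omega)$ lies in $L^{p,q}(\Omega)$, for $1<p<\infty$ and $1\le q\le\infty$. Parametrizing the transport segments by arclength instead of time, we bound $\sigma(A)$ directly for every set $A$. The argument applies to any optimal plan and approximates neither the measures nor the cost.
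\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$ be a compact convex domain of diameter $D$, carrying two finite non-negative Borel measures $\mu$ and $\nu$ of equal mass. Monge's problem \cite{Monge} asks for the cheapest way of moving $\mu$ onto $\nu$ when the price is the Euclidean distance travelled. In Kantorovich's formulation \cite{Kanto}, it reads
$$\mbox{(KP)}\qquad \min\left\{\int_{\Omega\times\Omega}|x-y|\dd\gamma\,:\ \gamma\ge0,\ (\Pi_x)_\#\gamma=\mu,\ (\Pi_y)_\#\gamma=\nu\right\},$$
where $\Pi_x(x,y)=x$ and $\Pi_y(x,y)=y$. Its minimizers are the \emph{optimal transport plans}.

The only fact from optimal transport that we need is Kantorovich duality (see \cite[Section 3.1]{Book}): there is a $1$-Lipschitz function $u:\Omega\to\mathbb{R}$, called a \emph{Kantorovich potential}, such that $u(x)-u(y)=|x-y|$ on the support of every optimal plan $\gamma$. Since $u$ is $1$-Lipschitz, this forces
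\begin{equation}\label{slope}
u(x)-u(b)=|x-b|,\quad u(b)-u(y)=|b-y|\qquad\mbox{for all }(x,y)\in\spt(\gamma),\ b\in[x,y].
\end{equation}
The maximal segments on which $u$ has unit slope are the \emph{transport rays}.

The \emph{transport density} of an optimal plan $\gamma$ is the finite measure
\begin{equation}\label{sigma}
\sigma(A)=\int_{\Omega\times\Omega}\Hh^1(A\cap[x,y])\dd\gamma(x,y),\qquad A\subset\Omega\ \mbox{ Borel}.
\end{equation}
It appears as the coefficient of the equation $-\nabla\cdot(\sigma\nabla u)=\mu-\nu$ in the construction of optimal maps by Evans and Gangbo \cite{EG}, and as the intensity of the minimal flow in Beckmann's problem \cite{Beck} (see \cite[Chapter 4]{Book}). When $\mu\ll\Ld$, all optimal plans give the same $\sigma$ (see \cite{FM,San09,Book}).

Write $f^+$ and $f^-$ for the densities of $\mu$ and $\nu$. De Pascale, Evans and Pratelli \cite{DP02,DEP,DP04} showed, by geometric, PDE and interpolation methods, that $f^\pm\in L^p$ implies $\sigma\in L^p$. Santambrogio \cite{San09} found a shorter proof, the simplest that we know of, and Dweik \cite{Dweik} adapted it to the Lorentz spaces, obtaining
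\begin{equation}\label{goal}
f^+,\,f^-\in L^{p,q}(\Omega)\ \Rightarrow\ \sigma\in L^{p,q}(\Omega),\qquad 1<p<\infty,\quad 1\le q\le\infty.
\end{equation}

Both \cite{San09} and \cite{Dweik} start from $\sigma\le D\int_0^1\mu_t\dd t$, where $\mu_t$ is the image of $\gamma$ under $(x,y)\mapsto(1-t)x+ty$. They estimate $\mu_t$ when $\nu$ is atomic and pass to a weak limit, and then do the same with $\mu$ and $\nu$ exchanged. The two estimates must concern the same plan. This is arranged in \cite{San09} by approximating the monotone optimal plan from both sides, and in \cite{Dweik} by a further limit through the costs $|x-y|^{1+\varepsilon}$, whose optimal plans are unique. Finally, the uniqueness theorem for $\sigma$ carries the conclusion from the selected plan to all the others.

The aim of this note is to prove \eqref{goal} with none of these steps, and without using the $L^p$ or $L^\infty$ theorem. Besides \eqref{slope} and the standard description of the Lorentz norm recalled in the Appendix, the proof needs only Fubini's theorem and the fact that a $2$-Lipschitz map multiplies volumes by at most $2^d$.

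\section{Direct estimates on the transport density}

From now on, $\gamma$ is an arbitrary optimal plan and $\sigma$ is given by \eqref{sigma}. The strategy is to move all particles by the same \emph{distance} $s$, rather than by the same fraction $t$ of their journey. Among the particles that have not yet passed their midpoint, this motion shrinks mutual distances by a factor of at most $2$.

The ingredients are not new. Treating each half of a segment from its nearer endpoint comes from \cite{San09,Dweik}, and controlling $\sigma(A)$ through the endpoints of the rays that meet $A$ is in the spirit of \cite{DP02}. Translation by a fixed length along rays is a familiar tool in metric and Lorentzian geometry \cite{BC,CM}. The monotonicity \eqref{mono} below is a special case of a lemma of Cavalletti \cite[Lemma 4.4]{Cav}, and the step from monotonicity to a Lipschitz bound is classical in displacement interpolation \cite{McCann}. What we have not found in the literature is the observation that, inserted in \eqref{sigma}, they give the summability of $\sigma$ at once.

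\begin{lemma}\label{lem}
Let $u$ be $1$-Lipschitz on $\Omega$, let $r>0$ and $\theta\in[0,1)$. For $i=1,2$, let $x_i,b_i\in\Omega$ satisfy $u(x_i)-u(b_i)=|x_i-b_i|=r$, and set $z_i=(1-\theta)x_i+\theta b_i$. Then
$$(1-\theta)\,|x_1-x_2|\le|z_1-z_2|.$$
\end{lemma}

\begin{proof}
We have $2r=u(x_1)-u(b_2)+u(x_2)-u(b_1)\le|x_1-b_2|+|x_2-b_1|$, and therefore
$$|x_1-b_2|^2+|x_2-b_1|^2\ge2r^2=|x_1-b_1|^2+|x_2-b_2|^2.$$
After expanding the squares, this becomes
\begin{equation}\label{mono}
(b_1-b_2)\cdot(x_1-x_2)\ge0.
\end{equation}
Hence $(z_1-z_2)\cdot(x_1-x_2)\ge(1-\theta)|x_1-x_2|^2$, and we conclude by Cauchy--Schwarz.
\end{proof}

For $f\in L^1(\Omega)$ and $m\ge0$, denote the largest mass that $|f|$ gives to a set of volume at most $m$ by
$$M_f(m):=\sup\left\{\int_E|f|\dd x\,:\ E\subset\Omega\mbox{ Borel},\ \Ld(E)\le m\right\}.$$

\begin{proposition}\label{sets}
Let $\mu=f^+\cdot\Ld$ and $\nu=f^-\cdot\Ld$ with $f^\pm\in L^1(\Omega)$. Then, for every Borel set $A\subset\Omega$,
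\begin{equation}\label{key}
\sigma(A)\le\frac D2\Big(M_{f^+}\big(2^d\Ld(A)\big)+M_{f^-}\big(2^d\Ld(A)\big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
By inner regularity of $\sigma$, we may assume that $A$ is compact. For $x\ne y$, write $e=e(x,y)=(y-x)/|y-x|$. For $s>0$, consider the compact sets
\begin{align*}
G_s^+&:=\{(x,y)\in\spt(\gamma)\,:\ |x-y|\ge2s,\ x+se\in A\},\\
G_s^-&:=\{(x,y)\in\spt(\gamma)\,:\ |x-y|\ge2s,\ y-se\in A\}.
\end{align*}
Cutting $[x,y]$ at its midpoint gives
$\Hh^1(A\cap[x,y])=\int_0^{|x-y|/2}\big(\mathbf{1}_A(x+se)+\mathbf{1}_A(y-se)\big)\dd s$.
So, by Fubini's theorem,
\begin{equation}\label{fubini}
\sigma(A)=\int_0^{D/2}\big(\gamma(G_s^+)+\gamma(G_s^-)\big)\dd s.
\end{equation}

Fix $s$ and take $(x_1,y_1),(x_2,y_2)\in G_s^+$, with directions $e_1,e_2$. The point $b_i=x_i+2se_i$ lies on $[x_i,y_i]$. By \eqref{slope}, Lemma \ref{lem} applies with $r=2s$ and $\theta=1/2$, and yields
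$$|x_1-x_2|\le2\,|(x_1+se_1)-(x_2+se_2)|.$$
Thus $x+se\mapsto x$ is a well-defined $2$-Lipschitz map from a subset of $A$ onto the compact set $E:=\Pi_x(G_s^+)$. It follows that $\Ld(E)\le2^d\Ld(A)$, and so
$$\gamma(G_s^+)\le\gamma(E\times\Omega)=\mu(E)\le M_{f^+}\big(2^d\Ld(A)\big).$$
Exchanging $x$ with $y$ and $u$ with $-u$ gives $\gamma(G_s^-)\le M_{f^-}(2^d\Ld(A))$. Inserting both bounds in \eqref{fubini} proves \eqref{key}.
\end{proof}

Let $p'=p/(p-1)$. As recalled in the Appendix, the usual norm of $L^{p,q}(\Omega)$ is
\begin{equation}\label{norm}
\|f\|_{p,q}=\big\|m^{-1/p'}M_f(m)\big\|_{L^q(\mathbb{R}^+,\frac{\mathrm{d}m}{m})}.
\end{equation}
The main result \eqref{goal} now follows by a change of scale.

\begin{proposition}\label{main}
Let $1<p<\infty$ and $1\le q\le\infty$, and let $\mu$ and $\nu$ have densities $f^\pm\in L^{p,q}(\Omega)$. Then $\sigma\in L^{p,q}(\Omega)$, and
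$$\|\sigma\|_{p,q}\le2^{\frac d{p'}-1}D\,\big(\|f^+\|_{p,q}+\|f^-\|_{p,q}\big).$$
\end{proposition}

\begin{proof}
Since $M_{f^\pm}(0)=0$, \eqref{key} shows that $\sigma\ll\Ld$. We identify $\sigma$ with its density. Taking the supremum in \eqref{key} over all $A$ with $\Ld(A)\le m$, we obtain
\begin{equation}\label{major}
M_\sigma(m)\le\frac D2\big(M_{f^+}(2^dm)+M_{f^-}(2^dm)\big).
\end{equation}
Multiply by $m^{-1/p'}=2^{d/p'}(2^dm)^{-1/p'}$ and take the norm in $L^q(\mathbb{R}^+,\frac{\mathrm{d}m}{m})$, which is invariant under $m\mapsto2^dm$.
\end{proof}

\begin{remark}
Other norms require no new argument. By \eqref{HL}, $M_f$ is concave, so \eqref{major} gives $M_\sigma\le2^dD\,M_{f^++f^-}$. Every rearrangement-invariant Banach function norm on $\Omega$ satisfies $\|g\|_X\le\|h\|_X$ whenever $M_g\le M_h$ \cite[Chapter 2, Theorem 4.6]{BS}. Hence
$$\|\sigma\|_X\le2^dD\,\|f^++f^-\|_X$$
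for all such norms. This covers $L^p$ for $1\le p\le\infty$ and the Orlicz spaces.
\end{remark}

\begin{remark}
An estimate of $\mu_t$ at each fixed time cannot avoid selecting a plan. If $\mu$ and $\nu$ are the Lebesgue measures on $[-1,0]$ and $[0,1]$, the map $x\mapsto-x$ is optimal and $\mu_{1/2}=\delta_0$. Thus \eqref{mono} may fail for segments of different lengths, and this is why we cut them to a common length.
\end{remark}

The proof of \eqref{goal} is complete. The paper \cite{Dweik} also contains a one-sided statement (its Proposition 2.3), in which $\nu$ is arbitrary and $p<d':=d/(d-1)$, with $d'=\infty$ if $d=1$. We did not need it, but it too follows from Lemma \ref{lem}. Here we slice by the level sets of $u$, as in \cite{FM}, using Rademacher's theorem and the coarea formula $\int_B|\nabla u|\dd x=\int_{\mathbb{R}}\Hh^{d-1}(B\cap\{u=c\})\dd c$, valid for Lipschitz $u$ and Borel $B$ (see \cite[Chapter 3]{EvGa}).

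\begin{proposition}\label{oneside}
Let $1<p<d'$ and $1\le q\le\infty$. Let $\mu=f^+\cdot\Ld$ with $f^+\in L^{p,q}(\Omega)$, and let $\nu$ be any non-negative measure on $\Omega$ of the same mass. Then $\sigma\in L^{p,q}(\Omega)$, and
$$\|\sigma\|_{p,q}\le\frac{2^{d/p'}D}{1-d/p'}\,\|f^+\|_{p,q}.$$
\end{proposition}

\begin{proof}
Let $S$ be the Borel set of interior points of $\Omega$ at which $u$ is differentiable and $|\nabla u|=1$. For $x\in S$, put $e(x)=-\nabla u(x)$. The numbers $r\ge0$ such that $x+re(x)\in\Omega$ and $u(x+re(x))=u(x)-r$ form an interval $[0,L(x)]$, and $L:S\to[0,D]$ is Borel. Given a Borel set $A\subset\Omega$, define
$$N(x):=\int_0^{L(x)}\mathbf{1}_A(x+se(x))\dd s\in[0,D],\qquad x\in S.$$
Since $\mu\ll\Ld$, for $\gamma$-a.e.\ $(x,y)$ the point $x$ is interior to $\Omega$ and $u$ is differentiable at $x$. If moreover $y\ne x$, then \eqref{slope} gives $x\in S$, $e(x)=e(x,y)$ and $|x-y|\le L(x)$. Consequently,
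\begin{equation}\label{layer}
\sigma(A)\le\int_SN\dd\mu=2D\int_0^{1/2}\mu(\{N>2\tau D\})\dd\tau.
\end{equation}

Fix $\tau\in(0,1/2)$. For $s\in(0,D)$, set
$$E_s:=\{x\in S\,:\ L(x)\ge s+\tau D,\ x+se(x)\in A\}.$$
If $E_s\ne\emptyset$, then $r:=s+\tau D\le D$, and $\theta:=s/r$ satisfies $1-\theta\ge\tau$. By Lemma \ref{lem}, the map $x\mapsto x+se(x)$ is injective on $E_s$, with a $\tau^{-1}$-Lipschitz inverse. It sends $E_s\cap\{u=c\}$ into $A\cap\{u=c-s\}$. As $|\nabla u|=1$ on $E_s$ and $|\nabla u|\le1$ a.e., the coarea formula gives
\begin{align*}
\Ld(E_s)&=\int_{\mathbb{R}}\Hh^{d-1}(E_s\cap\{u=c\})\dd c\\
&\le\tau^{1-d}\int_{\mathbb{R}}\Hh^{d-1}(A\cap\{u=c-s\})\dd c\le\tau^{1-d}\Ld(A).
\end{align*}
For $x\in S$, the set of $s$ such that $x\in E_s$ has length at least $N(x)-\tau D$. Hence, by Fubini's theorem,
$$\tau D\,\Ld(\{N>2\tau D\})\le\int_0^D\Ld(E_s)\dd s\le D\,\tau^{1-d}\Ld(A),$$
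that is, $\Ld(\{N>2\tau D\})\le\tau^{-d}\Ld(A)$. Together with \eqref{layer}, this shows that $\sigma\ll\Ld$ and
\begin{equation}\label{major2}
M_\sigma(m)\le2D\int_0^{1/2}M_{f^+}(\tau^{-d}m)\dd\tau.
\end{equation}
By \eqref{norm} and Minkowski's integral inequality, $\|\sigma\|_{p,q}\le2D\,\|f^+\|_{p,q}\int_0^{1/2}\tau^{-d/p'}\dd\tau$. Since $p<d'$ means $d/p'<1$, this is the stated bound.
\end{proof}

\begin{remark}
Inequality \eqref{major2} only requires $f^+\in L^1(\Omega)$. For $d\ge2$, taking $\tau^{-d}m$ as the variable of integration gives $\|\sigma\|_{d',\infty}\le\frac{2D}{d}\|f^+\|_{d',1}$. Lorentz estimates at this critical exponent are due to Santambrogio \cite{San23}.
\end{remark}

\section{Appendix: The Lorentz norm}

We recall the textbook facts behind \eqref{norm}.

\begin{definition}
For a measurable function $f$ on $\Omega$ and $m>0$, let
$$f^*(m)=\inf\{\alpha\ge0:\Ld(\{|f|>\alpha\})\le m\},\qquad f^{**}(m)=\frac1m\int_0^mf^*(s)\dd s.$$
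For $1<p<\infty$ and $1\le q\le\infty$, one says that $f\in L^{p,q}(\Omega)$ if
$$\|f\|_{L^{p,q}}:=p^{1/q}\big\|\alpha\,\Ld(\{|f|\ge\alpha\})^{1/p}\big\|_{L^q(\mathbb{R}^+,\frac{\mathrm{d}\alpha}{\alpha})}=\big\|m^{1/p}f^*(m)\big\|_{L^q(\mathbb{R}^+,\frac{\mathrm{d}m}{m})}$$
is finite. Replacing $f^*$ by $f^{**}$ in the last expression defines $\|f\|_{p,q}$.
\end{definition}

\begin{theorem}
For every $f\in L^1(\Omega)$ and $m>0$,
\begin{equation}\label{HL}
M_f(m)=\int_0^mf^*(s)\dd s=m\,f^{**}(m),
\end{equation}
so that \eqref{norm} holds. Moreover, for $1<p<\infty$ and $1\le q\le\infty$, one has $L^{p,q}(\Omega)\subset L^1(\Omega)$ and
$$\|f\|_{L^{p,q}}\le\|f\|_{p,q}\le p'\,\|f\|_{L^{p,q}}.$$
\end{theorem}

\begin{proof}
For $m\le\Ld(\Omega)$, \eqref{HL} is \cite[Chapter 2, Proposition 3.3]{BS}. For larger $m$, both sides equal $\|f\|_{L^1}$. The two inequalities hold for all measurable $f$, by $f^*\le f^{**}$ and Hardy's inequality \cite[Chapter 4, Lemma 4.5]{BS}. They imply the inclusion, because $f^{**}\equiv\infty$ when $f\notin L^1(\Omega)$.
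\end{proof}

\end{document}
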